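# Whitened-Residual Aggregation: Sparse Transfer Function Models at the Independent-Data Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study sparse regression in which every predictor and the error follow their own unknown Gaussian ARMA process, and every relevant predictor acts through its own unknown rational distributed lag. Roots may approach the unit circle at any frequency. We first prove that no common filter rescues the LASSO: with independent AR(2) predictors and no lags, it can fail once the number $s$ of relevant predictors reaches the order $\log^2T$. We then construct an estimator that attains the independent-data minimax rate $s\log n/T$ from a sample of nearly linear length in $s$. Persistence and lag memory enter both bounds only through a logarithm, and the running time is polynomial whenever the memory is polynomial in $n$ and $T$. The guarantee covers the frequency responses outside a small exceptional set, the discounted lag coefficients, and the prediction error variance of the fitted model.

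## 1 Introduction

Serially correlated predictors can look collinear in a sample even when they are independent. Tonini, Chiaromonte and Giovannelli (2024), henceforth TCG, document by simulation the damage this does to the LASSO. Their remedy, ARMAr-LASSO, regresses the response on its own lags and on the ARMA innovations of the predictors. The resulting working model is exact when the predictors and the error share one autoregressive polynomial. In general, however, lagged effects pass into the error term, and adding predictor lags multiplies the number of coefficients by the lag length. This leaves a basic question open. Must persistence and long lags reduce the usable sample size, or can a polynomial-time method recover the accuracy available with independent data?

This article gives two results. The first shows that the obstacle is real and survives every filter applied equally to all series (Theorem 1). The second removes it (Theorem 2), in the multi-input transfer function model of Box and Jenkins (1970), of which the regression of TCG is the static case. Let $1/\kappa$ bound from below the distance of the poles from the unit circle, and put $\Lambda=\log(nT\kappa)$. Our estimator has squared error of order $s\Lambda/T$ as soon as $T\ge Cs\Lambda^2\log\Lambda$. The memory $\kappa$ may far exceed $T$, and there need not be any frequency at which all the series are well behaved.

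Earlier guarantees either depend on the memory or restrict the dynamics. The LASSO bounds of Basu and Michailidis (2015) involve the extremes of the spectral density, which grow here as powers of $\kappa$. Adamek et al. (2023) require uniformly decaying dependence, and Chronopoulos et al. (2023) and Nobari and Gibberd (2024) use a common GLS filter. Mei and Shi (2024) treat static regressions with roots at one, under weaker distributional and exogeneity conditions than ours. Lahiry and Tieplova (2026) treat dense static regressions with finitely many known AR(1) coefficients.

On the dynamic side, Mu (2026) studies Box–Jenkins models of fixed dimension, and Chiuso and Pillonetto (2012) give a Bayesian method for selecting inputs. For one input and noisy frequency-response samples, Shah et al. (2012) obtain a squared error of order $\kappa/\sqrt T$, up to logarithms and the size of the system. They list fast rates, time series data and many inputs as open directions. Fattahi et al. (2019) ask, for sparse systems with observed states, whether dependence on the stability margin is intrinsic. We know of no earlier polynomial-time guarantee for our model that is nearly linear in $s$ and logarithmic in the memory.

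Several ingredients are borrowed. Iterated whitening of residuals goes back to Cochrane and Orcutt (1949), and spectral weighting to Hannan (1963). Our tapers combine ideas of Thomson (1982) and Zurbenko (1986). Gridding the poles follows Shah et al. (2012), and our convex criterion is a relative of Q-aggregation (Dai et al., 2012). The analysis uses Maurey's sampling argument (Pisier, 1981) and a small-ball bound in the spirit of Mendelson (2015).

Section 2 sets out the model and the negative result. Section 3 presents the estimator and its guarantees, and Section 4 concludes. Proofs are in the Supplement.

We write $L$ for the lag operator. In integrals, suprema and infima over frequencies $\omega$, rational functions are evaluated at $e^{-\mathrm i\omega}$. Zeros and poles are finite and counted with multiplicity. The letters $c$ and $C$ denote positive constants that depend only on $p$ and $\gamma$ below and may change between lines. We put $Q=nT\kappa$ and $\Lambda=\log Q$.

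## 2 Problem Setup

We observe $y_t$ and $x_{1,t},\dots,x_{n,t}$ for $t=1,\dots,T$ from the stationary model

$$
y_t=\sum_{j=1}^n\alpha_j^*(L)\,x_{j,t}+\varepsilon_t . \tag{1}
$$

Write $x_{0,t}=\varepsilon_t$, and let $p\ge1$, $s\ge 1$, $\kappa\ge2$ and $0<\gamma\le1$.

**Assumption 1:** *(a) For $0\le j\le n$, $x_{j,t}=\psi_j(L)u_{j,t}$ with $\psi_j=\sigma_j\theta_j/\phi_j$ and $1/\kappa\le\sigma_j\le\kappa$. The real polynomials $\theta_j,\phi_j$ have degree at most $p$ and constant term one. The polynomial $\theta_j$ has no zero in $|z|<1$, and $\phi_j$ has none in $|z|<1+1/\kappa$.*

*(b) The vectors $(u_{0,t},\dots,u_{n,t})'$ are i.i.d. centered Gaussian with unit variances. The first coordinate is independent of the others, and the eigenvalues of the covariance matrix lie in $[\gamma,1/\gamma]$.*

**Assumption 2:** *At most $s$ of the $\alpha_j^*$ are nonzero. Each belongs to the class $\mathcal H$ of real rational functions $a(z)/\prod_{l=1}^p(1-\rho_lz)$, where $|\rho_l|\le\kappa/(\kappa+1)$ and $a$ has degree at most $p$ and coefficients in $[-\kappa,\kappa]$.*

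Only the bounds $p,\gamma,\kappa,s$ are known. We call $f_j(\omega)=|\psi_j(e^{-\mathrm i\omega})|^2$ the spectral density of $x_j$, so that the density of white noise equals its variance.

### 2.1 Spurious Correlations and Common Filters

Fix an integer $10\le G\le T$. For $g=0,\dots,2G$, let group $g$ consist of $2T$ AR(2) predictors with unit innovation variance and inverse roots $(1-1/G)e^{\pm\mathrm i\vartheta_g}$, where $\vartheta_g=\pi g/(2G)$. All predictors are independent. Let $S$ be a fixed set of $s$ predictors in group $G$, and let $\mathbf X$ be the $T\times n$ design matrix. Consider any estimator

$$
\widetilde\alpha\in\arg\min_{\alpha\in\mathbb R^n}\Big\{\mathcal L(\mathbf X\alpha)+\lambda\sum_jw_j|\alpha_j|\Big\}, \tag{2}
$$

where either $w_j=1$ for all $j$ or $w_j=\operatorname{sd}(x_{j,t})$ for all $j$. The real function $\mathcal L$ and the level $\lambda>0$ may depend on the data in any way. This covers the LASSO, its GLS and band-pass versions, and versions that include lags of the response.

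**Theorem 1:** *If $C(T/G)\log^2T\le s\le T$, then with probability at least $0.9$ every estimator (2) has $\widetilde\alpha_j\le0$ for at least $s/4$ indices $j\in S$.*

If $\alpha^*$ is the indicator of $S$, the squared error is therefore at least $s/4$, however small the noise. For $G=T$ this happens from $s\asymp\log^2T$ onward. The proof starts from the familiar fact that a common invertible filter leaves minimum-$\ell_1$ representations unchanged (see Kelner et al., 2021).

### 2.2 Implications for Regression on Innovations

ARMAr-LASSO is not of the form (2), because it filters each predictor separately. Its cost appears in the working-model error $v_t$, the residual from projecting $y_t$ on the current predictor innovations and on lags of $y$.

**Fact 1:** *In the design above, give coefficient one to one predictor from each group, so that $s=2G+1$. Then $\operatorname{Var}(v_t)\ge cs^2-s$ for any number of response lags.*

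Indeed, every frequency is within $1/G$ of a resonance. The spectral density of $y$, and hence its prediction error variance from its own past, is thus at least $cG^2$. The current innovations are orthogonal to that past and explain a variance of $s$. The usual LASSO bound $\operatorname{Var}(v_t)\,s\log n/T$ is then uninformative unless $T\gtrsim s^2\log n$.

## 3 Whitened-Residual Aggregation

The classical variance formula of Bartlett (1935) suggests that spurious correlation is avoided if just one of the two series is white. We whiten the residual. A fit with errors $\delta_j$ leaves a residual whose spectral density is comparable to $f_0+\sum_j|\delta_j|^2f_j$. After division by this density, the corrections we are looking for have bounded total power at every frequency. Whitened-residual aggregation (WRA) imposes this bound as a constraint, refits, and repeats on unused frequencies.

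**Candidates.** Let $\varsigma=Q^{-c_0}$, with $c_0$ large. Round the coefficients of $a$ and the real and imaginary parts of the $\rho_l$ toward zero on a fine mesh. This gives a set $\mathcal G\subset\mathcal H$ of size at most $Q^C$ that approximates every element of $\mathcal H$ within $\varsigma$ on the unit circle. We include $0$ and $1$, represented with all $\rho_l=0$. Let $\alpha_j^\circ\in\mathcal G$ approximate $\alpha_j^*$, with $\alpha_j^\circ=0$ when $\alpha_j^*=0$.

**Bands.** Set

$$
d=\lceil C_d\Lambda\rceil,\quad R=\lceil C_R\Lambda\rceil,\quad q=8p+2,\quad b=\Big\lfloor\frac T{2d}\Big\rfloor,\quad M_0=\Big\lfloor\frac b{32qR}\Big\rfloor,\quad N=2qRM_0 .
$$

Divide $(0,\pi)$ into $N$ equal *bands* with centers $\nu_a$. Let

$$
\mathcal V=\Big\{\Big(\frac1b\sum_{t=0}^{b-1}z^t\Big)^dP(z^b):\ P\text{ a real polynomial},\ \deg P<d\Big\},
$$

and let $V_1,\dots,V_d$ be a basis of $\mathcal V$ with orthonormal coefficient vectors. These polynomials have degree less than $T$. The *band vector* of a series $w$ is $\big(\sqrt2\operatorname{Re}[V_k(e^{\mathrm i\nu_a}L)w_T]\big)_{k\le d}$. For vectors made of one or more blocks in $\mathbb R^d$ we write $\langle v,w\rangle=v'w/d$ and $\|v\|^2=\langle v,v\rangle$.

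Call $\alpha\in\mathcal G$ *usable* in band $a$ if $|\rho_l-e^{\mathrm i\nu_a}|\ge1/N$ for all its $\rho_l$. This fails in at most $p$ bands. Let $Y_a$ be the band vector of $y$. For usable $\alpha$, let $Z_{a,j}[\alpha]$ be that of $\alpha(L)x_j$, computed with presample values set to zero. All these statistics are rounded to the nearest multiple of $\varsigma$.

**Lemma 1:** *There are centered, jointly Gaussian vectors $Z^\circ_{a,j}[h]\in\mathbb R^d$, $0\le j\le n$, linear in the real rational function $h$ without poles in $|z|\le1$, with the following properties.*

*(a) Different bands are independent, and the vectors with $j=0$ are independent of those with $j\ge1$. The covariance matrix of $Z^\circ_{a,0}[1]$ is at most $(\sup_af_0)I_d$, where $\sup_a$ is taken over band $a$.*

*(b) For fixed $a$ and $h_0,\dots,h_n$, with probability at least $1-2e^{-d/11}$,*

$$
\frac\gamma4\sum_j\inf_a|h_j\psi_j|^2\le\Big\|\sum_jZ^\circ_{a,j}[h_j]\Big\|^2\le\frac2\gamma\sum_j\sup_a|h_j\psi_j|^2 .
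$$

*If only one $h_j$ is nonzero, $\gamma$ may be replaced by one.*

*(c) With probability at least $1-Q^{-2}$, all $Z_{a,j}[\alpha]$ and $Y_a$ equal the rounded values of $Z^\circ_{a,j}[\alpha]$ and $Z^\circ_{a,0}[1]+\sum_{j\ge1}Z^\circ_{a,j}[\alpha_j^*]$.*

**Cells.** WRA has $R+1$ stages. Each divides $(0,\pi)$ into $M$ equal *cells*, divides each cell into $q$ equal *slots*, and uses one band per slot. Stage $r\le R$ has $M=M_0$ and uses band number $2r$ of each slot. Stage $R+1$ has $M=RM_0$ and uses the first of the two bands of each slot. Thus no band is used twice. In each cell, the first $q-1$ bands used are *pilot bands* and the last is the *regression band*.

For cell $i$ with center $\omega_i$, put $z_i=(1-\pi/M)e^{-\mathrm i\omega_i}$. Call $h$ *flat* on cell $i$ if $\frac12|h(z_i)|\le|h(e^{-\mathrm i\omega})|\le2|h(z_i)|$ throughout the cell. Evaluating inside the disc gives a linear summary of $h$ that remains useful next to a resonance.

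**Lemma 2:** *Let $M\ge8$ and let $h\ne0$ be rational.*

*(a) If $h$ has at most $k\ge1$ zeros and poles, it is flat on all but $Ck^2$ cells.*

*(b) Suppose $h$ has $k\le3p$ zeros and at most $3p$ poles, with no pole in $|z|<1$. Then, in every cell, $|h(z_i)|\le C|h(e^{-\mathrm i\omega})|$ throughout all but $2k$ slots.*

### 3.1 Feasible WRA

Stage $r$ receives a fit $\beta\in\mathcal G^n$ with at most $s$ nonzero entries and a quadratic form $\Phi_{r-1}$. Initially $\beta=0$ and $\Phi_0=0$. The tuning constants $c_0,C_0,C_1,m,K,C_R,C_d$ depend only on $p$ and $\gamma$ and are fixed in this order.

*Step 1: Spectral levels.* With $a$ ranging over the pilot bands of cell $i$, put

$$
\widehat F_{ij}=C_0\operatorname*{median}_a\|Z_{a,j}[1]\|^2,\qquad P_i=C_1\sum_a\Big\|Y_a-\sum_jZ_{a,j}[\beta_j]\Big\|^2 .
$$

If some $\beta_j$ is not usable in one of the $q$ bands, call the cell *closed* and set $P_i=\infty$. (If some $P_i=0$, return $\beta$.) For $h=(h_1,\dots,h_n)$ define

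$$
B_{ij}(h_j)=\frac{|h_j(z_i)|^2\widehat F_{ij}}{P_i},\qquad B_i(h)=\sum_jB_{ij}(h_j),\qquad \Phi_r(h)=\sum_iB_i(h)+\frac{\Phi_{r-1}(h)}K .
$$

The form is separable, $\Phi_r(h)=\sum_j\Phi_{r,j}(h_j)$, and its square root is a seminorm.

*Step 2: Whitening and predictor-specific clipping.* Let $\Pi_t$ be the projection on the ball $\|v\|\le t$. With $a$ the regression band of cell $i$, put

$$
\widetilde y_i=\Pi_1\Big(\frac{Y_a-\sum_jZ_{a,j}[\beta_j]}{\sqrt{P_i}}\Big),\qquad A_{ij}[\alpha]=\Pi_{\sqrt{B_{ij}(\alpha-\beta_j)}}\Big(\frac{Z_{a,j}[\alpha]-Z_{a,j}[\beta_j]}{\sqrt{P_i}}\Big).
$$

Both are zero in closed cells, and $A_{ij}[\alpha]=0$ if $\alpha$ is not usable in band $a$. Stack the cells to form $\widetilde y$ and $A_j[\alpha]$. For $\alpha\in\mathcal G^n$, write $A[\alpha]=\sum_jA_j[\alpha_j]$.

*Step 3: Aggregation.* Let $\mathcal G_j=\{\alpha\in\mathcal G:\max_iB_{ij}(\alpha-\beta_j)\le1\}$. Let $\mathcal P$ be the set of product probability measures $\mu$ on $\prod_j\mathcal G_j$ such that

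$$
E_\mu\#\{j:\alpha_j\ne0\}\le s,\qquad \max_iE_\mu B_i(\alpha-\beta)\le1,\qquad E_\mu\Phi_{r-1}(\alpha-\beta)\le Ks . \tag{3}
$$

Starting from $\bar\alpha=\beta$, repeat $\lceil\log_2T\rceil$ times the update

$$
\mu\in\arg\min_{\mu\in\mathcal P}\Big\{\big\|\widetilde y-E_\mu A[\alpha]\big\|^2+\frac1mE_\mu\Phi_r(\alpha-\bar\alpha)\Big\},\qquad \bar\alpha\leftarrow E_\mu\alpha . \tag{4}
$$

*Step 4: Selection.* Return a minimizer $\beta^{\rm new}$ of $\Phi_r(\alpha-\bar\alpha)$ over $\alpha\in\mathcal G^n$ with at most $s$ nonzero entries.

The estimator $\widehat\alpha$ is the output of stage $R+1$. In the marginals of $\mu$, problem (4) is a convex quadratic program with at most $n|\mathcal G|$ variables. The point mass at $\beta$ is feasible, and additive accuracy one suffices. Step 4 is solved by finding the best candidate for each $j$ and keeping the $s$ largest gains over zero. WRA therefore takes $Q^C$ arithmetic operations.

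For the analysis, put $F_{ij}=|\psi_j(z_i)|^2$ and $S_i(h)=\sum_{j\ge1}|h_j(z_i)|^2F_{ij}$.

**Lemma 3:** *Let $M_0\ge8$, and run WRA on the rounded Gaussian vectors of Lemma 1(c). Condition on the bands used before stage $r$, put $\delta=\alpha^\circ-\beta$, and suppose that $\Phi_{r-1}(\delta)\le Ks$. With probability at least $1-Q^{-3}$:*

*(a) $\widehat F_{ij}\ge F_{ij}$ for all $i,j$, and $P_i\le C_2(F_{i0}+S_i(\delta))$ in all but $Cs$ cells. If $r=1$, then $P_i\le Q^C$ in every cell.*

*(b) $\Phi_r(\alpha^\circ-\beta^{\rm new})\le Ks$.*

Each stage thus shrinks the residual spectrum toward the noise level in all but $Cs$ cells. The last constraint in (3) limits how quickly the other cells can deteriorate. Together these facts give the main result.

**Theorem 2:** *There is a constant $C_*$, depending only on $p$ and $\gamma$, with the following property. Let Assumptions 1 and 2 hold, and suppose that*

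$$
\eta:=C_*\frac{s\Lambda^2\log\Lambda}{T}\le\frac12 .
$$

*Then, with probability at least $1-1/Q$, there is a set $\Omega\subset(0,\pi)$ whose complement has length at most $\eta$, such that*

$$
\sum_{j=1}^n\int_\Omega|\widehat\alpha_j-\alpha_j^*|^2\,\frac{f_j}{f_0}\,d\omega\le C\,\frac{s\Lambda}{T}. \tag{5}
$$

The weight $f_j/f_0$ is the one that governs GLS with known error dynamics. The next two results hold on the event of Theorem 2 and involve no exceptional set. Write $\alpha_j(z)=\sum_{k\ge0}\alpha_{j,k}z^k$.

**Corollary 1:** *(a) For every $0<\varrho<1$, with $C_\varrho$ depending also on $\varrho$,*

$$
\sum_{j=1}^n\sigma_j^2\sum_{k\ge0}\varrho^{2k}(\widehat\alpha_{j,k}-\alpha^*_{j,k})^2\le C_\varrho\,\sigma_0^2\,\frac{s\Lambda}T .
$$

*(b) If $\theta_0$ has no zero in $|z|<1+1/\kappa$ and $\kappa\eta\le1/2$, then (5) holds with $\Omega=(0,\pi)$.*

**Corollary 2:** *Regard $\widehat\alpha$ as fixed. Let $v_k$ be the error variance of the best linear forecast of the stationary residual $y_t-\sum_j\widehat\alpha_j(L)x_{j,t}$ from $k$ of its own lags. For $1\le k\le T$,*

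$$
\sigma_0^2\le v_k\le\sigma_0^2\exp\Big(C\frac{s\Lambda^3\log\Lambda}T+C\frac{s\Lambda}k\Big).
$$

Here $\sigma_0^2$ is the forecast error variance under the true model. Coming within a fixed factor of it takes on the order of $s\Lambda$ residual lags.

**Example 1:** In the static model of TCG, Corollary 1(a) gives $\sum_j\sigma_j^2(\widehat\alpha_{j,0}-\alpha_j^*)^2\le C\sigma_0^2s\Lambda/T$, without a common autoregressive restriction. In the design of Theorem 1 with standard white noise errors, the squared error is $O(s\log T/T)$ up to $s\asymp T/(\log^2T\log\log T)$. In the range of that theorem, every estimator (2) has squared error at least $s/4$.

**Example 2:** Suppose some series have unit roots at known frequencies. Apply one differencing polynomial of bounded degree to all series. The transfer functions and the ratios $f_j/f_0$ are unchanged, and Assumption 1 allows the moving average roots created by overdifferencing. Mixtures of I(0), I(1) and I(2) predictors and errors thus need no pretesting.

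**Remark 1:** The rate cannot be improved. The model contains static regression with independent standard normal predictors and errors. There, for large $n/s$, every estimator has squared error at least $cs\log(n/s)/T$ with probability at least $1/2$, for some $s$-sparse vector with entries of order $\sqrt{\log(n/s)/T}$. This is the Fano bound of Raskutti et al. (2011). It matches Corollary 1(a) when $s\le n^{1-\epsilon}$ and $T,\kappa$ are at most polynomial in $n$.

**Remark 2:** The exceptional set in (5) cannot be removed in general. Take one predictor, let it and the error be standard white noise, and let $\alpha^*=\pm(10T)^{-1}/(1-\rho z)$ with $\rho=\kappa/(\kappa+1)$ and $\kappa=T^3$. Given $x_1,\dots,x_T$, the two laws of $y$ share a covariance matrix that is at least $I_T$. The expected squared distance between their means is at most $1/25$. The two models therefore cannot be told apart reliably, although their squared distance over $(0,\pi)$ is of order $T$.

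## 4 Concluding Remarks

Predictor serial correlation can defeat the LASSO under every common filter, yet it costs a polynomial-time estimator only logarithmic factors. The same is true of long rational lags. Filtering predictors individually, as TCG propose, is part of the solution. In WRA, the amount of filtering is set by the spectrum of the current residual.

The result has limits. It uses Gaussian innovations, strict exogeneity, bounded orders and a well-conditioned innovation covariance matrix. The grid makes the degree of the running time large, so WRA establishes what is attainable and is not a practical algorithm as it stands. Corollary 2 does not account for estimating the coefficients of the residual lags. We do not know whether $T\ge Cs\Lambda$ already suffices.

# Supplement

## S1 Proofs

### S1.1 Proof of Theorem 1

Write $\Gamma(f)$ for the $T\times T$ covariance matrix with even spectral density $f$. Put $\vartheta_g'=\min(\vartheta_g,\pi-\vartheta_g)$. On $[0,\pi]$, the density of group $g$ is at most

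$$
C\,(G^{-1}+|\omega-\vartheta_g|)^{-2}(G^{-1}+\vartheta_g')^{-2},
$$

and it is of this order when $|\omega-\vartheta_g|\le1/G$. The variance is therefore of order $G(G^{-1}+\vartheta_g')^{-2}$. Up to a constant, this is smallest in group $G$.

Let $\chi(\omega)=(G^{-1}+||\omega|-\pi/2|)^{-1}$. The standardized densities satisfy $\widetilde f_g\ge cG$ within $1/G$ of $\vartheta_g$, and $\widetilde f_G\le C\chi^2/G$. Hence

$$
\chi\le C\sum_g\frac{\chi(\vartheta_g)}G\widetilde f_g,\qquad \sum_g\frac{\chi(\vartheta_g)}G\le C\log T. \tag{S.1}
$$

An estimator (2) minimizes $\sum_jw_j|\alpha_j|$ subject to $\mathbf X\alpha=\mathbf X\widetilde\alpha$. Let $\widetilde x_j$ be column $j$ divided by $\operatorname{sd}(x_{j,t})$. Linear programming duality gives, after rescaling, a vector $v\in\mathbb R^T$ with $|\widetilde x_j'v|\le C$ for all $j$. For $j\in S$ it satisfies $|\widetilde x_j'v|\le1$, with $\widetilde x_j'v=1$ if $\widetilde\alpha_j>0$. If the conclusion fails, then $\xi'v\ge s/2$, where $\xi=\sum_{j\in S}\widetilde x_j$.

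The standardized columns of group $g$ form the matrix $\Gamma(\widetilde f_g)^{1/2}W_g$, with $W_g$ a standard Gaussian $T\times2T$ matrix. The least singular value of $W_g$ is at least $\sqrt{2T}-\sqrt T-t$ with probability at least $1-e^{-t^2/2}$ (Davidson and Szarek, 2001, Theorem II.13). The hypothesis forces $T$ to be large, so all these values exceed $\sqrt T/5$ with probability at least $0.95$. Summing $(\widetilde x_j'v)^2\le C$ over group $g$ then gives $v'\Gamma(\widetilde f_g)v\le C$. By (S.1), $v'\Gamma(\chi)v\le C\log T$.

The expected periodogram of $\xi$ is $s\widetilde f_G$ convolved with the Fejér kernel, whose first absolute moment is at most $C\log T/T$. Since $1/\chi$ is 1-Lipschitz on the circle,

$$
E\,\xi'\Gamma(1/\chi)\xi\le CsT\Big(\int_0^\pi\frac{\widetilde f_G}\chi+\frac{\log T}T\Big)\le C\frac{sT\log T}G .
$$

By Markov's inequality, twenty times this bound holds for $\xi'\Gamma(1/\chi)\xi$ with probability at least $0.95$. Neither event depends on $v$. Parseval's identity and Cauchy–Schwarz now give

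$$
s^2/4\le(\xi'v)^2\le\big(v'\Gamma(\chi)v\big)\big(\xi'\Gamma(1/\chi)\xi\big)\le Cs(T/G)\log^2T,
$$

which contradicts the hypothesis when its constant is large. ∎

### S1.2 Proof of Lemma 1

Let $V=H(z)P(z^b)\in\mathcal V$ have a unit coefficient vector, where $H=(b^{-1}\sum_{t<b}z^t)^d$. For $|\omega|\le\pi/b$ we have $|H(e^{-\mathrm i\omega})|\ge(2/\pi)^d$. Integrating over this interval shows that the coefficient vector of $P$ has Euclidean norm at most $\sqrt b(\pi/2)^d$. Hence $|P|\le\sqrt T(\pi/2)^d$ on the closed disc. There we also have $|H(z)|\le(2/(b|1-z|))^d$. Since $N\le b/16$,

$$
|V(z)|\le\sqrt T\,2^{-d}\qquad\text{if }|z|\le1\text{ and }|1-z|\ge1/(2N). \tag{S.2}
$$

Write $x_{j,t}=\int_{-\pi}^\pi e^{\mathrm it\omega}d\xi_j(\omega)$ and define

$$
Z^\circ_{a,j}[h]=\Big(\sqrt2\operatorname{Re}\int_{\text{band }a}e^{\mathrm iT\omega}V_k(e^{-\mathrm i(\omega-\nu_a)})\,h(e^{-\mathrm i\omega})\,d\xi_j(\omega)\Big)_{k\le d}.
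$$

On $(0,\pi)$ the spectral process is circular complex Gaussian with independent increments, and $\xi_0$ is independent of the other $\xi_j$. This gives the independence in (a).

Let $f_h$ be the spectral density of $\sum_jh_j(L)x_j$. It lies between $\gamma$ and $1/\gamma$ times $\sum_j|h_j\psi_j|^2$, with equality to that sum if there is one term. A unit linear combination of the coordinates of $\sum_jZ^\circ_{a,j}[h_j]$ has variance

$$
\frac1{2\pi}\int_{\text{band }a}|V(e^{-\mathrm i(\omega-\nu_a)})|^2f_h(\omega)\,d\omega
$$

for some unit $V\in\mathcal V$. By (S.2), the band carries at least half of the mass of $|V|^2$. The covariance eigenvalues therefore lie in $[\frac12\inf_af_h,\sup_af_h]$. This completes (a). Part (b) follows because a $\chi^2_d$ variable lies in $[d/2,2d]$ with probability at least $1-2e^{-d/11}$.

For (c), the unrounded statistics differ from the Gaussian vectors in two ways. First, they include frequencies outside the band. All spectral densities involved are at most $Q^C$, so (S.2) bounds the standard deviation of this contribution by $Q^C2^{-d}$.

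Second, they omit $\sum_{k\ge T}c_kx_{j,T-k}$, where the $c_k$ are the Taylor coefficients of $V(e^{\mathrm i\nu_a}z)\alpha(z)$. Let $D=d(b-1)+(d-1)b<T$. The reversed polynomial $V^\sharp(z)=z^DV(1/z)$ is again a unit element of $\mathcal V$, and

$$
c_k=\frac{e^{\mathrm i\nu_aD}}{2\pi\mathrm i}\oint_{|\zeta|=1}V^\sharp(e^{-\mathrm i\nu_a}\zeta)\,\alpha(1/\zeta)\,\zeta^{k-1-D}\,d\zeta .
$$

Here $\alpha(1/\zeta)$ is a polynomial divided by $\prod_l(\zeta-\rho_l)$, so for $k\ge T$ the only poles are the $\rho_l$. Move the contour to the boundary of the union of the discs of radius $1/(4Q)$ around them. On it, $|\alpha(1/\zeta)|\le Q^C$ and $|\zeta|\le1-1/(4\kappa)$, and usability makes (S.2) applicable. Hence $\sum_{k\ge T}|c_k|\le Q^C2^{-d}$.

By Chebyshev's inequality, each coordinate is within $t=2^{-d/2}$ of its Gaussian counterpart, except with probability $Q^C2^{-d}$. A centered normal variable is within $t\le\varsigma/4$ of an odd multiple of $\varsigma/2$ with probability at most $8t/\varsigma$, because its density decreases away from zero. Outside these two events the rounded values agree. There are at most $Q^C$ coordinates, so a large $C_d$ gives (c). ∎

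### S1.3 Proof of Lemma 2

Let $\ell=\pi/M$. On cell $i$ we have $|e^{-\mathrm i\omega}-z_i|\le3\ell/2$.

(a) Suppose every zero and pole $\rho$ is at distance at least $6k\ell$ from $z_i$. Then each ratio $|e^{-\mathrm i\omega}-\rho|/|z_i-\rho|$ is within $1/(4k)$ of one, so $h$ is flat. Each $\rho$ is within $6k\ell$ of at most $Ck$ of the points $z_i$.

(b) A zero $\rho$ is within $\ell/(4q)$ of the arcs of at most two slots of the cell. On the other slots, $|z_i-\rho|\le(1+6q)|e^{-\mathrm i\omega}-\rho|$. A pole $\rho$ satisfies $|z_i-\rho|\ge\ell$, so $|e^{-\mathrm i\omega}-\rho|\le\frac52|z_i-\rho|$. Multiply these bounds. ∎

### S1.4 Proof of Lemma 3

In this proof $C$ does not depend on $m$ or $K$. Put $\delta_0=1$. In every band of the stage, apply Lemma 1(b) to:

- the single functions $h_j=\alpha-\alpha'$, with $\alpha,\alpha'\in\mathcal G$;
- the vectors $\alpha^*-\alpha^\circ$ and $(\delta_0,\delta)$;
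- the subvectors $(\delta_j)_{j\ge1,\,j\notin J_i}$, with $J_i$ defined in part 1.

These are at most $Q^C$ choices, all fixed by the conditioning. The bounds hold together with probability at least $1-Q^{-4}$.

On this event, rounding and the replacement of $\alpha^*$ by $\alpha^\circ$ perturb each vector by at most $\varsigma Q^C$, whereas $F_{ij}\ge Q^{-C}$ for all $j\ge0$. These exponents do not depend on $c_0$. For large $c_0$, the perturbations therefore affect only the constants in part 1, and after division by $\sqrt{P_i}$ they are below $Q^{-4}$. Projections do not increase them. Summed over predictors and cells, they are absorbed by the additive terms in (S.5), (S.6) and (S.8), and we do not display them.

*1. The truth is feasible.* Apply Lemma 2(b) to $\psi_j$ and $1/\psi_j$. At least $4p+1$ of the $8p+1$ pilot bands satisfy $cF_{ij}\le\|Z_{a,j}[1]\|^2\le CF_{ij}$, and so does the median. Each nonzero $\delta_j\psi_j$ has at most $3p$ zeros, so the bound of Lemma 2(b) holds for it in at least one pilot band. Summing Lemma 1(b) over the pilot bands gives $P_i\ge cC_1(F_{i0}+S_i(\delta))$. We can thus choose $C_0$ and then $C_1$ so that, in every cell,

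$$
8F_{ij}\le\widehat F_{ij}\le CF_{ij},\qquad P_i\ge\frac8\gamma\big(F_{i0}+S_i(\delta)\big),\qquad B_i(\delta)\le1 . \tag{S.3}
$$

In particular, the point mass at $\alpha^\circ$ belongs to $\mathcal P$.

Let $J_i$ be the set of $j\ge1$ with $\delta_j\ne0$ such that $\delta_j\psi_j$ is not flat on cell $i$ or $\alpha_j^\circ$ is not usable in its regression band. At most $2s$ of these $\delta_j$ are nonzero, so Lemma 2(a) gives $\sum_i|J_i|\le Cs$. Let $O$ consist of the closed cells, the cells where $\psi_0$ is not flat, and the cells with $J_i\ne\emptyset$. Then $|O|\le Cs$. The upper bound in Lemma 1(b) gives $P_i\le C_2(F_{i0}+S_i(\delta))$ outside $O$. It also gives $P_i\le Q^C$ in every cell when $r=1$, since no cell is then closed. This proves (a).

*2. A regression equation.* From now on, $a$ is the regression band of cell $i$. Suppose the cell is not closed, $\alpha$ is usable in band $a$, and $(\alpha-\beta_j)\psi_j$ is flat. Then

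$$
\|Z^\circ_{a,j}[\alpha-\beta_j]\|^2\le8|(\alpha-\beta_j)(z_i)|^2F_{ij}\le P_iB_{ij}(\alpha-\beta_j),
$$

so the projection is inactive and

$$
A_{ij}[\alpha]=Z^\circ_{a,j}[\alpha-\beta_j]/\sqrt{P_i}. \tag{S.4}
$$

In closed cells both sides of (S.4) vanish. Put $e_i=Z^\circ_{a,0}[1]/\sqrt{P_i}$ outside $O$ and $e_i=0$ on $O$. We claim that

$$
\widetilde y=A[\alpha^\circ]+e+o,\qquad\|o\|^2\le Cs . \tag{S.5}
$$

Outside $O$, (S.3) shows that the projection defining $\widetilde y_i$ is inactive, and (S.4) gives $o_i=0$. On $O$ we have $\|\widetilde y_i\|\le1$. By (S.4) and Lemma 1(b),

$$
\Big\|\sum_{j\notin J_i}A_{ij}[\alpha_j^\circ]\Big\|^2\le\frac{8S_i(\delta)}{\gamma P_i}\le1 .
$$

By the clipping and Cauchy–Schwarz, $\|\sum_{j\in J_i}A_{ij}[\alpha_j^\circ]\|^2\le|J_i|B_i(\delta)\le|J_i|$. Summing over $O$ proves (S.5).

*3. Increments and noise.* For $\alpha\in\mathcal G_j$, put $U_j[\alpha]=A_j[\alpha]-A_j[\alpha_j^\circ]$. Call a cell *irregular for $(j,\alpha)$* if $\alpha$ or $\alpha_j^\circ$ is not usable in its regression band, or if one of $(\alpha-\beta_j)\psi_j$, $\delta_j\psi_j$ and $(\alpha-\alpha_j^\circ)\psi_j$ is not flat. There are at most $C$ such cells, and in each the block of $U_j[\alpha]$ has norm at most two. Elsewhere, by (S.4), the block equals $Z^\circ_{a,j}[\alpha-\alpha_j^\circ]/\sqrt{P_i}$, whose squared norm is at most $B_{ij}(\alpha-\alpha_j^\circ)$. Hence

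$$
\|U_j[\alpha]\|^2\le\Phi_{r,j}(\alpha-\alpha_j^\circ)+C\,\mathbf 1\{\alpha\ne\alpha_j^\circ\}. \tag{S.6}
$$

Condition further on the predictors and the pilot bands. This fixes the $U_j[\alpha]$ and determines whether (S.3) holds. If it does, Lemma 1(a) shows that $e$ is centered Gaussian with covariance at most the identity. Then $\langle e,U_j[\alpha]\rangle$ has variance at most $\|U_j[\alpha]\|^2/d$. Except with probability $2n|\mathcal G|e^{-d/2}\le Q^{-4}$,

$$
|\langle e,U_j[\alpha]\rangle|\le\|U_j[\alpha]\|\quad\text{for all }j\text{ and }\alpha\in\mathcal G_j. \tag{S.7}
$$

*4. Spurious cancellation affects few cells.* Consider all $m$-tuples $\alpha^1,\dots,\alpha^m\in\mathcal G^n$ with at most $4ms$ nonzero entries in total. There are at most $(mn|\mathcal G|)^{4ms}$ of them. Put $h=m^{-1}\sum_l\alpha^l-\alpha^\circ$. At most $5ms$ of the $h_j\psi_j$ are nonzero, and each has at most $Cm$ zeros and poles. They are therefore all flat outside $Cm^3s$ cells. In each remaining cell,

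$$
\Big\|\sum_jZ^\circ_{a,j}[h_j]\Big\|^2\ge\frac\gamma{16}S_i(h)
$$

fails with probability at most $2e^{-d/11}$, independently across cells. The probability that some tuple has $ms$ or more failures is at most

$$
\big(2T(mn|\mathcal G|)^4e^{-d/11}\big)^{ms}\le Q^{-4}.
$$

For tuples in $\prod_j\mathcal G_j$, discard also the $Cms$ cells that are irregular for some $(j,\alpha_j^l)$ with $\alpha_j^l\ne\alpha_j^\circ$. By (S.3) and part 3, every such tuple has a set $\mathcal E$ of at most $Cm^3s$ cells for which

$$
\sum_{i\notin\mathcal E}B_i(h)\le C\Big\|\frac1m\sum_lA[\alpha^l]-A[\alpha^\circ]\Big\|^2+C . \tag{S.8}
$$

*5. Contraction.* Consider one update (4), with old center $\bar\alpha$, solution $\mu$ and new center $\bar\alpha'=E_\mu\alpha$. Put

$$
\Delta=\Phi_r(\bar\alpha-\alpha^\circ),\quad D=E_\mu\Phi_r(\alpha-\alpha^\circ),\quad U=\sum_jE_\mu U_j[\alpha_j],\quad W=\sum_jE_\mu\|U_j[\alpha_j]\|^2 .
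$$

By (3), $\sum_j\mu(\alpha_j\ne\alpha_j^\circ)\le2s$. Thus (S.6) gives $W\le D+Cs$, and (S.7) with Cauchy–Schwarz gives $\langle e,U\rangle\le\sqrt{2sW}$.

Compare $\mu$ with the point mass at $\alpha^\circ$, using (S.5) and $E_\mu\Phi_r(\alpha-\bar\alpha)\ge D/2-\Delta$. Allowing for the optimization error,

$$
\|U\|^2+\frac D{2m}\le\frac{2\Delta}m+2\sqrt{2sW}+2\langle o,U\rangle+1 .
$$

Since $2\sqrt{2sW}\le W/(4m)+8ms$ and $2\langle o,U\rangle\le\|U\|^2/2+Cs$, we obtain

$$
\|U\|^2+D/m\le8\Delta/m+Cms . \tag{S.9}
$$

Draw $\alpha^1,\dots,\alpha^m$ independently from $\mu$. The expected total number of nonzero entries is at most $ms$. Because $\mu$ is a product measure,

$$
E\Big\|\frac1m\sum_lA[\alpha^l]-E_\mu A[\alpha]\Big\|^2\le\frac Wm,\qquad E\,\Phi_r\Big(\frac1m\sum_l\alpha^l-\bar\alpha'\Big)\le\frac Dm .
$$

By Markov's inequality, some tuple meets all three bounds up to a factor four. Apply (S.8) to it. The triangle inequality gives

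$$
\sum_{i\notin\mathcal E}B_i(\bar\alpha'-\alpha^\circ)\le C\big(\|U\|^2+D/m+s\big).
$$

The constraints control what remains. By (3), (S.3) and Jensen's inequality, $B_i(\bar\alpha'-\alpha^\circ)\le4$ in every cell and $\Phi_{r-1}(\bar\alpha'-\alpha^\circ)\le4Ks$. With (S.9),

$$
\Phi_r(\bar\alpha'-\alpha^\circ)\le C_3\Delta/m+Cm^3s .
$$

Fix an integer $m\ge2C_3$. Initially $\Delta=\Phi_r(\delta)\le T+s$, so after $\lceil\log_2T\rceil$ updates $\Delta\le Cm^3s$. Since $\alpha^\circ$ competes in Step 4, $\Phi_r(\beta^{\rm new}-\alpha^\circ)\le4\Delta\le Cm^3s$. The constant does not involve $K$, so we may take $K=\max(2,Cm^3)$. This proves (b). ∎

### S1.5 Proof of Theorem 2

For large $C_*$ we have $M_0\ge8$, $M_0\ge cT/\Lambda^2$ and $RM_0\ge cT/\Lambda$. By induction over the stages, Lemma 1(c) and all conclusions of Lemma 3 hold together with probability at least $1-Q^{-2}-(R+1)Q^{-3}\ge1-1/Q$. Let $\delta^r$ be $\alpha^\circ$ minus the output of stage $r$, and let $P_i^r$ be the levels of that stage.

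*The first $R$ stages.* These stages share the same cells. Define $g_i^1=P_i^1$ and $g_i^r=\min(P_i^r,Kg_i^{r-1})$. Since $\widehat F_{ij}\ge F_{ij}$, induction gives $\Phi_r(h)\ge\sum_iS_i(h)/g_i^r$. Hence

$$
\sum_iS_i(\delta^r)/g_i^r\le Ks . \tag{S.10}
$$

For $2\le r\le R$, it follows that $S_i(\delta^{r-1})\le g_i^{r-1}/(4C_2)$ in all but $4C_2Ks$ cells. By Lemma 3(a), there is a set $\mathcal E_r$ of at most $Cs$ cells outside which

$$
g_i^r\le C_2F_{i0}+g_i^{r-1}/4\le\max(2C_2F_{i0},\,g_i^{r-1}/2).
$$

Put $\lambda_i^r=\max\{0,\log_2(g_i^r/(2C_2F_{i0}))\}$. Then

$$
\lambda_i^r\le\max(0,\lambda_i^{r-1}-1)\ \text{ if }i\notin\mathcal E_r,\qquad \lambda_i^r\le\lambda_i^{r-1}+\log_2K\ \text{ always}.
$$

Moreover $\lambda_i^1\le C\Lambda\le(R-1)/2$ for large $C_R$.

Suppose $\lambda_i^R>0$. Let $t\le R-1$ be maximal such that $\lambda_i^r>0$ in each of the last $t$ of these stages. Either $\lambda_i^{R-t}=0$ or $t=R-1$, and in both cases $\lambda_i^{R-t}\le t/2$. If $i\in\mathcal E_r$ in $k$ of those $t$ stages, then

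$$
0<t/2-(t-k)+k\log_2K,
$$

so $k\ge ct$. The last $2^{l+1}$ sets $\mathcal E_r$ have total size at most $C2^ls$. Therefore at most $Cs$ cells have $t\in[2^l,2^{l+1})$. Summing over $l$, at most $Cs\log R$ cells have $\lambda_i^R>0$.

Remove those cells. Remove also the cells with $S_i(\delta^R)>g_i^R$, of which there are at most $Ks$ by (S.10), and the $Cs$ cells where $\psi_0$ or some $\delta_j^R\psi_j$ is not flat. On the union $\Omega_0$ of the remaining cells,

$$
\sum_{j\ge1}|\delta_j^R|^2f_j\le Cf_0 . \tag{S.11}
$$

The complement of $\Omega_0$ has length at most $Cs\log R/M_0$.

*The last stage.* Its cells refine the earlier ones. Take those inside $\Omega_0$. Remove the $Cs$ cells where the bound of Lemma 3(a) fails, or where one of $\psi_0$, $\delta_j^R\psi_j$ and $\delta_j^{R+1}\psi_j$ is not flat. Let $\Omega$ be the union of the rest. Its complement has length at most $\eta$ when $C_*$ is large.

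On each cell of $\Omega$, (S.11) and flatness give $S_i(\delta^R)\le CF_{i0}$, so $P_i^{R+1}\le Cf_0$ throughout the cell. Consequently

$$
\sum_j\int_\Omega|\delta_j^{R+1}|^2\frac{f_j}{f_0}\le\frac C{RM_0}\sum_i\frac{S_i(\delta^{R+1})}{P_i^{R+1}}\le\frac C{RM_0}\Phi_{R+1}(\delta^{R+1})\le C\frac{s\Lambda}T .
$$

Finally, $f_0\ge Q^{-C}$ on $\Omega$. Replacing $\alpha^\circ$ by $\alpha^*$ thus at most doubles this bound and adds $\varsigma^2Q^C\le1/T$. ∎

### S1.6 Proof of Corollary 1

Let $h=(\widehat\alpha_j-\alpha_j^*)\psi_j/\psi_0$, and assume $h\ne0$. It has at most $4p$ zeros and $4p$ poles, and no pole in $|z|<1$.

(a) Delete from $\Omega$ the frequencies for which $e^{-\mathrm i\omega}$ is within $1/(16p)$ of a zero of $h$. A set of length at least one remains. For $\omega$ in this set and $|z|=\varrho$, each zero $\rho$ satisfies $|z-\rho|\le C|e^{-\mathrm i\omega}-\rho|$, and each pole satisfies $|e^{-\mathrm i\omega}-\rho|\le C_\varrho|z-\rho|$. Hence

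$$
\sup_{|z|=\varrho}|h(z)|^2\le C_\varrho\int_\Omega|h|^2 .
$$

Also $|\psi_j/\psi_0|\ge c_\varrho\sigma_j/\sigma_0$ on $|z|=\varrho$. Apply Parseval's identity on that circle, sum over $j$, and use (5).

(b) All poles of $h$ are now at distance at least $1/\kappa$ from the circle. Partition $(0,\pi)$ into intervals $I$ of length between $1/\kappa$ and $2/\kappa$. Each $I\cap\Omega$ has length at least $1/(2\kappa)$. After deleting the frequencies within $c/\kappa$ of a zero, length $1/(4\kappa)$ remains. The same factor-by-factor comparison gives $\sup_I|h|\le C|h(e^{-\mathrm i\omega})|$ on the remaining set. Thus $\int_I|h|^2\le C\int_{I\cap\Omega}|h|^2$. Sum over $I$ and $j$. ∎

### S1.7 Proof of Corollary 2

The residual has spectral density $f_0+f$, where $0\le f\le\gamma^{-1}\sum_j|\widehat\alpha_j-\alpha_j^*|^2f_j\le Q^C$. By the Kolmogorov–Szegő formula, its prediction error variance from the infinite past satisfies

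$$
\log\frac{v_\infty}{\sigma_0^2}=\frac1\pi\int_0^\pi\log\Big(1+\frac f{f_0}\Big)\ge0 .
$$

By (5), $\Omega$ contributes at most $Cs\Lambda/T$. Elsewhere the integrand is at most $C\Lambda+2\log^+(1/|\theta_0|)$, which has at most $p$ logarithmic singularities. The complement of $\Omega$ therefore contributes at most $C\eta\Lambda+C\eta\log(1/\eta)\le C\eta\Lambda$.

Let $\Gamma$ be the covariance matrix of $k$ consecutive residuals, and let $\Gamma'$ be their covariance matrix given all earlier residuals. Then $\det\Gamma\ge v_k^k$ and $\det\Gamma'=v_\infty^k$. The residual is an ARMA process of order at most $Cs$, so $\Gamma-\Gamma'$ has rank at most $Cs$.

Conditioning on all earlier innovations $u_{j,t}$ can only reduce a Gaussian covariance matrix. Hence $\Gamma'\succeq\Psi\Psi'$, where $\Psi$ is the $k\times k$ lower triangular Toeplitz matrix of $\psi_0$. The operator norm of $\Psi^{-1}$ is at most $\kappa(2k)^p$, and that of $\Gamma$ is at most $Q^C$. So $(\Gamma')^{-1}\Gamma$ has at most $Cs$ eigenvalues different from one, each at most $Q^C$. This gives $k\log(v_k/v_\infty)\le Cs\Lambda$. Since $v_k\ge v_\infty$, both bounds follow. ∎
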